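# Nonexpansive iterations on arbitrary convex sets: norm convergence in a renormed Tsirelson space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The examples of Genel and Lindenstrauss, Güler, and Hundal show that the standard fixed point iterations need not converge in norm in Hilbert space. We prove that infinite dimension alone does not force this failure. Tsirelson's reflexive space carries a strictly convex norm, arbitrarily close to its usual one, for which every bounded orbit of every nonexpansive self-map of every convex set is relatively compact. If the set is closed and the map has a bounded orbit, then the Krasnosel'skiĭ iterates and the Cesàro means converge in norm to fixed points. Norm convergence also holds for firmly nonexpansive iterations and for the proximal point algorithm with constant step size, provided a solution exists. The space is not superreflexive. We also observe that Hundal's example settles two questions about projections in the Hilbert ball.

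**2020 Mathematics Subject Classification:** 47H09, 47J26, 46B03, 47H25.

**Keywords:** Krasnosel'skiĭ–Mann iteration, nonexpansive, norm convergence, proximal point algorithm, renorming, Tsirelson space.

## 1 Introduction

Our standing assumption is that

$$C \text{ is a nonempty convex set in a real Banach space, and } T\colon C\to C \text{ is nonexpansive.} \tag{1}$$

A classical way to look for a fixed point of $T$ is the *Krasnosel'skiĭ–Mann iteration*

$$x_{t+1}=(1-\alpha_t)x_t+\alpha_tTx_t,\quad\text{where } x_0\in C,\ \ \alpha_t\ge0,\ \ \sup_t\alpha_t<1,\ \ \sum_t\alpha_t=+\infty. \tag{2}$$

If $C$ is compact, then (2) converges in norm. This goes back to Krasnosel'skiĭ [15] and, for general norms, to Ishikawa [14]. Reich [21] obtained *weak* convergence for bounded closed $C$ in uniformly convex spaces with a Fréchet differentiable norm.

In 1975, Genel and Lindenstrauss [9] showed that norm convergence can fail in $\ell_2$. Güler [11] did the same for the proximal point algorithm, and Hundal [13] for alternating projections. Bauschke, Matoušková, and Reich [2] carried Hundal's example over to averaged projectors, proximal maps, and string-averaging methods. Recent examples of Bauschke and Tung [3, 4] show that taking Cesàro means does not repair the failure. The usual positive results restrict the map, for instance by compactness or by oddness [1].

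The convergence theorems in [2] come with extensions to Banach spaces, whereas the counterexamples there live in Hilbert space. This suggests a basic question: *Does every infinite-dimensional Banach space contain a bounded closed convex set on which (2) can fail to converge in norm?* We know of no earlier answer. The freedom to choose $C$ makes a negative answer delicate: $C$ may be as thin as the closed convex hull of one orbit, and $T$ need not extend to any larger set.

*Our goal is to show that the answer is no, and that in a suitable space all bounded orbits are even relatively compact.*

**Theorem 1.1** *Let $(X,|\cdot|)$ be Tsirelson's space and let $\eta>0$. There is a strictly convex norm with $|\cdot|\le\|\cdot\|\le(1+\eta)|\cdot|$ that has the following property. Suppose (1) holds in $(X,\|\cdot\|)$, $C$ is closed, and $T$ has a bounded orbit. Then, for every $x_0\in C$:*

(i) *The orbit $(T^tx_0)_{t\ge0}$ is relatively compact.*

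(ii) *Its Cesàro means converge in norm to a fixed point of $T$.*

(iii) *The sequence (2) converges in norm to a fixed point of $T$.*

(iv) *If $T$ is firmly or strongly nonexpansive, then $(T^tx_0)_{t\ge0}$ converges in norm to a fixed point.*

The mechanism is as follows. In Tsirelson's space, an average of $m$ remote blocks keeps a norm that is bounded below independently of $m$. Its distance to an earlier vector *increases* when the support of that vector moves past the coordinate $m$. If such averages of approximate fixed points were again approximate fixed points, nonexpansiveness would stop the iterates from drifting to infinity. In general, however, only *metric* midpoints are available. Our norm forces metric midpoints to retain the relevant features of true averages.

Several ingredients have a history. Metric midpoints of approximate fixed points were introduced by Maurey [18]; see also [7]. Odell and Schlumprecht [19] used sums of countably many norms to exploit asymptotic equality in the triangle inequality. The norms $|\cdot|_k$ below come from the study of distortion (see [20]), and the comparison of iterated limits from the work of Krivine and Maurey [16]. A norm that grows when mass moves to the right underlies Lin's renorming of $\ell_1$ [17], which concerns the existence of fixed points.

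We define the norm in Section 2 and study its asymptotic geometry in Sections 3–5. Section 6 treats the algorithms, and Section 7 completes the proof of Theorem 1.1. Section 8, which is independent of the rest, concerns the Hilbert ball.

**Notation.** We put $\mathbb N=\{1,2,\dots\}$. For a real sequence $v$ and $E\subset\mathbb N$, $Ev$ is the restriction of $v$ to $E$. For $c\in\{0,1,\dots,\infty\}$, we write $P_cv=[1,c]v$ and $Q_cv=v-P_cv$. The formula $n\le E_1<\dots<E_r$ means that all elements of these sets are at least $n$, and that the elements of $E_s$ precede those of $E_{s'}$ when $s<s'$. Empty sets are allowed. Firmly and strongly nonexpansive maps are defined as in [2, Section 2].

## 2 Tsirelson's space and its new norm

**Fact 2.1 (Tsirelson; Figiel and Johnson)** *There is a reflexive sequence space $(X,|\cdot|)$, whose unit vectors form a $1$-unconditional basis, such that*

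$$|v|=\max\Big\{\sup_n|v(n)|,\ \tfrac12\Gamma(v)\Big\},\quad\text{where}\quad \Gamma(v)=\sup\Big\{\sum_{s=1}^r|E_sv| : r\in\mathbb N,\ r\le E_1<\dots<E_r\Big\}. \tag{3}$$

*Proof.* See [24], [8], and [5, Chapter I]. ■

The systems of sets in (3) are called *admissible*. For $k\in\mathbb N$, put

$$|v|_k=\sup\Big\{\sum_{s=1}^k|E_sv| : E_1<\dots<E_k\Big\}.$$

In both suprema the sets may be enlarged to consecutive intervals. For $k\le l$ we have

$$|v|=|v|_1\le|v|_k\le|v|_l\le\tfrac lk|v|_k\quad\text{and}\quad |Q_kv|_k\le\Gamma(v)\le2|v|. \tag{4}$$

The factor $l/k$ is obtained by keeping the $k$ largest of $l$ terms.

**Definition 2.2 (the norm)** *A $k$-partition is a tuple $\mathbf c$ with $0=c_0\le c_1\le\dots\le c_k=\infty$. Set*

$$\sigma(v,\mathbf c)=\sum_{s=1}^k\big|(c_{s-1},c_s]v\big|,\qquad \Phi(v,\mathbf c)=\big(|P_{c_s}v|_l,\ |Q_{c_s}v|_l\big)_{0\le s\le k,\ 1\le l\le k}.$$

*With $\|\cdot\|_2$ the Euclidean norm, and the supremum taken over $k$-partitions, let*

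$$N_0(v)=\Big(\sum_n2^{-n}v(n)^2\Big)^{1/2},\qquad N_k(v)=\sup_{\mathbf c}\Big(\sigma(v,\mathbf c)+k^{-3}\|\Phi(v,\mathbf c)\|_2\Big).$$

*Fix $\varepsilon>0$ and define*

$$\|v\|^2=|v|^2+\varepsilon^2\Gamma(v)^2+\varepsilon^2\sum_{k\ge0}2^{-k}N_k(v)^2. \tag{5}$$

*We call $|\cdot|,\Gamma,N_0,N_1,\dots$ the* components *of $\|\cdot\|$.*

The vector $\Phi(v,\mathbf c)$ has $2k(k+1)$ entries, each at most $k|v|$. Hence

$$|v|_k\le N_k(v)\le|v|_k+2|v|/k\qquad(k\ge1). \tag{6}$$

Thus the series in (5) converges uniformly on bounded sets, and $\|\cdot\|$ is a norm with $|v|\le\|v\|\le\sqrt{1+26\varepsilon^2}\,|v|$. In Sections 3–7, nonexpansiveness refers to $\|\cdot\|$.

## 3 Successive and independent pairs

We use the language of ultrapowers. A *family* is a bounded collection $x=(x_i)$ in $X$, indexed by a countable set that carries a free ultrafilter. Limits are taken along this ultrafilter, and assertions about indices need only hold on one of its members. Two families over the same ultrafilter are identified if $\lim_i|x_i-x_i'|=0$. An iterated limit $\lim_i\lim_j$ is itself a limit along a free ultrafilter on pairs, even if the inner ultrafilter depends on $i$.

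For a Lipschitz function $f\colon X\to\mathbb R$, put $f(x)=\lim_if(x_i)$. We write $x\equiv x'$ if $f(x)=f(x')$ for all such $f$; here the two ultrafilters may differ. A family $x$ is *null* if its weak limit is $0$. Equivalently, $P_nx=0$ for every $n\in\mathbb N$, or $N_0(x)=0$.

Cuts $c=(c_i)$, intervals, partitions, and admissible systems may depend on the index, and they act on families termwise. With this convention, the suprema defining $\Gamma(x)$ and $N_k(x)$ are attained.

We shall use twice the equality case of the Euclidean triangle inequality: for nonnegative vectors $p,q,r\in\ell_2$,

$$r\le p+q\ \text{ and }\ \|p\|_2+\|q\|_2\le\|r\|_2\quad\Rightarrow\quad(\exists\,\mu\in[0,1])\ \ p=\mu r,\ \ q=(1-\mu)r. \tag{7}$$

**Lemma 3.1** *Let $v=a+b$ be families and let $0<\lambda<1$. If $\|a\|\le\lambda\|v\|$ and $\|b\|\le(1-\lambda)\|v\|$, then $N(a)=\lambda N(v)$ and $N(b)=(1-\lambda)N(v)$ for every component $N$. In particular, $\|\cdot\|$ is strictly convex on $X$.*

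*Proof.* By uniform convergence, (5) holds for families. Apply (7) to the weighted sequences of components. For constant families, the conclusion for the inner product norm $N_0$ gives $a=\lambda v$. ■

The *mass* of a null family $x$ is

$$M(x)=\sup_{k\in\mathbb N}|x|_k .$$

It is a seminorm, and $|x|\le M(x)\le\Gamma(x)$ by (4). A cut $c$ is *infinite* if $c_i\in\mathbb N$ and $\lim_ic_i=\infty$. For such a cut, put

$$M_c(y)=\lim_i|Q_{c_i}y_i|_{c_i}.$$

This seminorm is at most $2|y|$. If $y=Q_cy$, then $y$ is null and $M(y)\le M_c(y)$.

**Definition 3.2 (successive and independent)** *A pair $(x,y)$ of null families over the same ultrafilter is* successive *at an infinite cut $c$ if $x=P_cx$ and $y=Q_cy$. It is* independent *at $c$ if, in addition, $M_c(y)=M(y)$.*

Both notions are unaffected by changing the sign of $x$ or $y$.

**Lemma 3.3 (making room)** *Let $x$ be null, let $K\in\mathbb N$, and let $E_1<\dots<E_r$ be an admissible system depending on $i$. By deleting some of $E_1,\dots,E_{r-1}$ and shrinking the remaining sets, one obtains a system with $r'+K\le E_1'<\dots<E'_{r'}$ such that*

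$$E'_{r'}x=E_rx\quad\text{and}\quad\lim_i\sum_{s<r'}|E_s'x_i|=\lim_i\sum_{s<r}|E_sx_i|.$$

*Proof.* If $r$ has a finite limit, intersect all sets with $[r+K,\infty)$. This changes nothing because $x$ is null. Otherwise, delete the $K$ sets with the smallest contributions among the first $r-1$. The loss is at most $2K|x_i|/(r-1)$, which tends to $0$. ■

**Lemma 3.4** *Let $x$ and $y$ be null families.*

(i) *$M(x)=M(P_dx)+M(Q_dx)$ for every cut $d$.*

(ii) *If $(x,y)$ is independent at $c$, then so is $(Ex,Ey)$ for every interval $E$.*

(iii) *If $(x,y)$ is successive at $c$, then*

$$\Gamma(x)+M(y)\le\Gamma(x+y)\le\max\{\Gamma(y),\ \Gamma(x)+M_c(y)\}, \tag{8}$$

$$|x+y|\le\max\{|y|,\ |x|+\tfrac12M_c(y)\}. \tag{9}$$

(iv) *The pair $(x_i,y_j)$, taken over $\lim_i\lim_j$, is independent.*

*Proof.* (i): Use $|x|_k\le|P_dx|_k+|Q_dx|_k\le|x|_{2k}$.

(ii): Let $E=(d,d']$. For every $k$, (4) gives

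$$|P_dy|_k+M_c(Ey)+|Q_{d'}y|_k\le\lim_i|Q_{c_i}y_i|_{c_i+2k}=M_c(y)=M(y).$$

Letting $k\to\infty$ and using (i), we get $M_c(Ey)\le M(Ey)$.

(iii): An admissible system with more than $c$ sets misses $[1,c]$ and contributes at most $\Gamma(y)$. One with at most $c$ sets contributes at most $\Gamma(x)+M_c(y)$. This proves the upper bound in (8), and (9) follows from (3).

For the lower bound we may assume $x\ne0$. Fix $K$, take an admissible system of at most $c$ subsets of $[1,c]$ that attains $\Gamma(x)$, and apply Lemma 3.3. The system remains admissible when any $K$ successive subsets of $(c,\infty)$ are appended. Hence $\Gamma(x+y)\ge\Gamma(x)+|y|_K$.

(iv): Identify the outer index set with $\mathbb N$, and choose $c_i\ge i$ with $|Q_{c_i}x_i|\le1/i$. For fixed $i$ we have $\lim_jP_{c_i}y_j=0$. Therefore the pair is successive, and $M_c(y)=\lim_i|y|_{c_i}=M(y)$. ■

## 4 A comparison principle

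We now show that, among successive pairs with given limiting behavior, independent pairs have the smallest sum.

**Definition 4.1 (splitting and regular)** *A* splitting *of a continuous seminorm $N$ on $X$ is a pair $(f,g)$ of continuous seminorms for which there is a threshold $n_0$ such that*

$$f(a)+g(b)\le N(a+b)$$

*whenever $c\ge n_0$ is an integer, $a\in X$ is supported in $(n_0,c]$, and $b\in X$ is supported in $(c,\infty)$. Let $N^-(x,y)$ be the supremum of $f(x)+g(y)$ over all splittings. We call $N$* regular *if $N(x+y)=N^-(x,y)$ for every independent pair.*

For every successive pair, $N^-(x,y)\le N(x+y)$.

**Lemma 4.2** *The norms $|\cdot|$ and $\Gamma$ are regular.*

*Proof.* For either norm $N$, let $\Delta_N\in[0,2]$ be the least constant such that

$$N(x+y)\le N^-(x,y)+\Delta_N|x+y|$$

for all independent pairs. Write $\Delta=\Delta_{|\cdot|}$. Both $(|\cdot|,0)$ and $(0,|\cdot|)$ split $|\cdot|$, as does one half of any splitting of $\Gamma$. So (3) gives $\Delta\le\frac12\Delta_\Gamma$. It suffices to prove $\Delta_\Gamma\le\Delta$.

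Let $(x,y)$ be independent at $c$, and take an admissible system of $r$ sets that attains $\Gamma(x+y)$. If $r>c$, then $\Gamma(x+y)=\Gamma(y)$, and we use the splitting $(0,\Gamma)$.

Otherwise, we may assume that the sets are consecutive intervals covering $[r,\infty)$. Let $E$ be the one containing $c$, let $\alpha$ be the total contribution of those before $E$, and let $F$ be the union of those after $E$. The latter contribute at most $M_c(Fy)$, which equals $M(Fy)$ by Lemma 3.4(ii). Given $\delta>0$, we can therefore choose $K\in\mathbb N$ and a splitting $(f',g')$ of $|\cdot|$, with threshold $n_0$, such that

$$\Gamma(x+y)\le\alpha+f'(Ex)+g'(Ey)+|Fy|_K+\Delta|x+y|+\delta. \tag{10}$$

Define continuous seminorms on $X$ by

$$f(a)=\sup\Big\{\sum_{s<n}|A_sa|+f'(A_na) : n\in\mathbb N,\ n+K\le A_1<\dots<A_n\Big\},$$

$$g(b)=\sup\Big\{g'(B_0b)+\sum_{s=1}^K|B_sb| : B_0<\dots<B_K\Big\}.$$

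We claim that $(f,g)$ splits $\Gamma$, with threshold $n_1=\max\{n_0,K+1\}$. Let $d\ge n_1$, and let $a$ and $b$ be supported in $(n_1,d]$ and $(d,\infty)$, respectively. In the suprema we may take $A_s\subset[1,d]$ and $B_s\subset(d,\infty)$. Then

$$f'(A_na)+g'(B_0b)\le|(A_n\cup B_0)(a+b)|.$$

If $n+K\le d$, the system $A_1,\dots,A_{n-1},A_n\cup B_0,B_1,\dots,B_K$ is admissible. If $n+K>d$, all $A_s$ are empty and $B_0,\dots,B_K$ is admissible. This proves the claim.

Lemma 3.3 gives $f(x)\ge\alpha+f'(Ex)$, and clearly $g(y)\ge g'(Ey)+|Fy|_K$. Now (10) yields $\Delta_\Gamma\le\Delta$. ■

**Lemma 4.3** *Every component of $\|\cdot\|$ is regular.*

*Proof.* The component $N_0$ vanishes on null families. For the other $N_k$ we prove a closure property.

Let $R_1,\dots,R_n$ be regular, and let $G$ be a norm on $\mathbb R^n$ that is nondecreasing in the absolute values of the coordinates. Fix indices $0\le p_s\le q_s\le k$, and put $E_s(\mathbf c)=(c_{p_s},c_{q_s}]$ for a $k$-partition $\mathbf c$. We claim that

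$$N(v)=\sup_{\mathbf c}G\Big(\big(R_s(E_s(\mathbf c)v)\big)_{s\le n}\Big)$$

is regular. By Lemma 4.2, one application of this claim gives the regularity of each $|\cdot|_l$, and a second gives that of $N_k$.

Let $(x,y)$ be independent at $d$, let $\mathbf c^*$ attain $N(x+y)$, and write $E_s^*=E_s(\mathbf c^*)$. By duality there are $\alpha_s\ge0$ with $\sum_s\alpha_st_s\le G(t)$ for all $t\ge0$ and

$$N(x+y)=\sum_s\alpha_sR_s(E_s^*x+E_s^*y).$$

By Lemma 3.4(ii), there are splittings $(f_s,g_s)$ of $R_s$ for which

$$\sum_s\alpha_s\big(f_s(E_s^*x)+g_s(E_s^*y)\big) \tag{11}$$

is arbitrarily close to $N(x+y)$. Let $l$ be the index with $c_l^*\le d<c^*_{l+1}$, and define

$$f(a)=\sup_{\mathbf c:\ c_{l+1}=\infty}\sum_s\alpha_sf_s(E_s(\mathbf c)a),\qquad g(b)=\sup_{\mathbf c:\ c_l=0}\sum_s\alpha_sg_s(E_s(\mathbf c)b).$$

Then $f(x)+g(y)$ is at least (11).

It remains to see that $(f,g)$ splits $N$. Let $a$ and $b$ lie beyond all the thresholds and be separated by an integer $e$. Given a partition for $a$, replace $c_1,\dots,c_l$ by their minima with $e$. Given one for $b$, replace $c_{l+1},\dots,c_k$ by their maxima with $e$. These modified entries form a single $k$-partition that produces the same restrictions of $a$ and of $b$ as before. Hence $f(a)+g(b)\le N(a+b)$. ■

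**Proposition 4.4 (comparison)** *Let $(x,y)$ be independent and let $(x',y')$ be successive, with $x'\equiv x$ and $y'\equiv y$. Then $N(x+y)\le N(x'+y')$ for every component $N$.*

*Proof.* $N(x+y)=N^-(x,y)=N^-(x',y')\le N(x'+y')$. ■

## 5 Metric means

**Definition 5.1 ($\lambda$-mean)** *Let $y$ be a null family and let $0<\lambda<1$. A family $z$ is a $\lambda$-mean of $y$ if there is an independent pair $(w,w')$, over the ultrafilter of $z$, such that $w\equiv w'\equiv y$ and*

$$\|z-w\|\le\lambda\|w'-w\|,\qquad\|w'-z\|\le(1-\lambda)\|w'-w\|. \tag{12}$$

Although $z$ need not equal $(1-\lambda)w+\lambda w'$, it divides its mass in the same way.

**Proposition 5.2** *Let $z$ be a $\lambda$-mean of $y$. Then $z$ is null, $M(z)=M(y)$, and*

$$|z|_k\le\max\big\{(1-\lambda)|y|_l+\lambda|y|_{l'} : l,l'\in\mathbb N,\ l+l'=k+1\big\}. \tag{13}$$

*If $\lambda=\frac56$, then $|z|\le\frac56M(y)$.*

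*Proof.* Let $(w,w')$ be independent at $d$, and put $v=w'-w$, $a=z-w$, $b=w'-z$. We may assume $v\ne0$. Lemma 3.1, applied to $N_0$, shows that $a$, $b$, and $z$ are null. Applied to $N_k$ with $k\to\infty$, it gives $M(a)+M(b)=M(v)$ by (6). Since $M$ is a seminorm that is additive over consecutive intervals, it follows that

$$M(Ea)+M(Eb)=M(Ev)\quad\text{for every interval }E. \tag{14}$$

Fix $k$, and let $\mathbf c$ attain $N_k(v)$. Because $N_k(a)+N_k(b)=N_k(v)$, the triangle inequalities for $\sigma(\cdot,\mathbf c)$ and $\|\Phi(\cdot,\mathbf c)\|_2$ are both equalities. Thus (7) applies. One entry of $\Phi$ is $|\cdot|$ itself, and $|a|=\lambda|v|$. Therefore

$$\Phi(a,\mathbf c)=\lambda\Phi(v,\mathbf c),\qquad\Phi(b,\mathbf c)=(1-\lambda)\Phi(v,\mathbf c). \tag{15}$$

Next we show that some entry of $\mathbf c$ is close to $d$, as measured by mass. Put

$$\delta_k=M(v)-|v|_k+2|v|/k,$$

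so that $\delta_k\to0$ and $\sigma(v,\mathbf c)\ge M(v)-\delta_k$. By Lemma 3.4(i), every interval $E$ of the partition satisfies $|Ev|\ge M(Ev)-\delta_k$. Choose $s$ with $c_{s-1}\le d<c_s$, and let

$$\mu=M\big((c_{s-1},d]v\big),\qquad\nu=M\big((d,c_s]v\big).$$

Lemma 3.4(ii) and (9) give

$$\mu+\nu-\delta_k\le\max\{\nu,\ \mu+\tfrac12\nu\}.$$

Hence $\mu\le\delta_k$ or $\nu\le2\delta_k$. By (14), there is $e\in\{c_{s-1},c_s\}$ such that $M(P_eh-P_dh)\le2\delta_k$ for $h=v,a,b$.

Since $|\cdot|_l\le M$ on null families, we can replace $e$ by $d$ in (15) with an error of at most $4\delta_k$. Let $k\to\infty$, and note that $P_dz=-P_db$ and $Q_dz=Q_da$. We obtain, for every $l$,

$$|P_dz|_l=(1-\lambda)|y|_l,\qquad|Q_dz|_l=\lambda|y|_l,\qquad|Q_db|=(1-\lambda)|y|. \tag{16}$$

This gives $M(z)=M(y)$. It also gives (13), because at most one interval of a partition crosses $d$.

Finally, $Q_dz=w'-Q_db$, so $M_d(Q_dz)\le M(y)+2(1-\lambda)M(y)$. Applying (9) to $(P_dz,Q_dz)$ yields

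$$|z|\le\max\{\lambda,\ \tfrac12+2(1-\lambda)\}\,M(y),$$

which is the last assertion when $\lambda=\frac56$. ■

The next result is the form in which the geometry will be used.

**Corollary 5.3 (a strict increase)** *Let $\mathcal Y$ be a class of null families that contains a $\lambda$-mean of each of its members, for every $0<\lambda<1$. Let $x\in\mathcal Y$ be nonzero. Then there are $y^m=(y^m_n)\in\mathcal Y$, for $m\ge0$, with $M(y^m)=M(x)$ and the following property.*

*Fix a free ultrafilter for $m$, and let $y$ be the family $(y^m_n)$ over $\lim_m\lim_n$. If $(x',y')$ is successive, $x'\equiv x$, $y'\equiv y$, and*

$$\Gamma(x'-y')\ge\Gamma(x)+M(x), \tag{17}$$

*then*

$$\lim_i\lim_m\lim_n\|x_i-y_n^m\|<\|x'-y'\|. \tag{18}$$

*Proof.* Put $\beta=\frac56M(x)$. Within $\mathcal Y$, choose a $\frac56$-mean $y^0$ of $x$, and recursively a $\frac12$-mean $y^{m+1}$ of $y^m$. Proposition 5.2 gives $M(y^m)=M(x)$ and $|y^0|_k\le k\beta$. By (13) and induction,

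$$|y^m|_k\le\beta+2^{-m}(k-1)\beta.$$

In particular $|y^m|\le\beta$, so $y$ is bounded after negligible sets of indices are discarded. It is null, and $M(y)\le\beta$.

Over $\lim_i\lim_m\lim_n$, the pair $(x,-y)$ is independent. Since $\Gamma(x)\ge M(x)>\beta$, (8) gives

$$\Gamma(x-y)\le\max\{2\beta,\ \Gamma(x)+\beta\}<\Gamma(x)+M(x)\le\Gamma(x'-y').$$

By Proposition 4.4, $N(x-y)\le N(x'-y')$ for every other component $N$. Now use (5). ■

## 6 Averaged maps and the proximal point algorithm

**Theorem 6.1** *Suppose (1) holds in $(X,\|\cdot\|)$ and $C$ is closed. Let $S_t\colon C\to C$ be nonexpansive maps for which there are constants $\kappa_t$ with*

$$(\forall y\in C)\quad\|y-S_ty\|\le\kappa_t\|y-Ty\|. \tag{19}$$

*If the sequence $x_{t+1}=S_tx_t$ is bounded and $\liminf_t\|x_t-Tx_t\|=0$, then it converges in norm to a fixed point of $T$.*

*Proof.* Choose a free ultrafilter along which $x_t-Tx_t\to0$. The weak limit of $x=(x_t)$ exists by reflexivity and lies in $C$. After a translation, we may assume that it is $0$. Let $\mathcal Y$ be the class of null families $y$ in $C$ with $y=Ty$. Then $x\in\mathcal Y$.

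Let $y\in\mathcal Y$ and $0<\lambda<1$. Over $\lim_n\lim_{n'}$, the families $w=(y_n)$ and $w'=(y_{n'})$ form an independent pair. For each $(n,n')$, put

$$\eta=\max\{\|y_n-Ty_n\|,\|y_{n'}-Ty_{n'}\|\},\qquad u=(1-\lambda)y_n+\lambda y_{n'}.$$

Choose $\delta=\delta_{n,n'}\in(0,1)$ so that $\delta\to0$ and $\eta/\delta\to0$. The contraction principle provides $z=z_{n,n'}\in C$ with $z=\delta u+(1-\delta)Tz$. For $h\in\{y_n,y_{n'}\}$,

$$\|z-h\|\le\delta\|u-h\|+(1-\delta)(\|z-h\|+\eta),\quad\text{so}\quad\|z-h\|\le\|u-h\|+\eta/\delta.$$

Thus the family $z$ satisfies (12), and it is null by Proposition 5.2. Also $z-Tz=\delta(u-Tz)\to0$, so $z\in\mathcal Y$.

Suppose that $x\ne0$, and take $y^m$ from Corollary 5.3. Let $x'=(x_t)$ and $y'=(y^m_n)$ over $\lim_m\lim_t\lim_n$. This pair is successive, with $x'\equiv x$ and $y'\equiv y$. Applying (8) for each fixed $m$ gives (17). Hence

$$\lim_t\lim_m\lim_n\|x_t-y^m_n\|<\lim_m\lim_t\lim_n\|x_t-y^m_n\|.$$

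However, (19) shows that $t\mapsto\lim_n\|x_t-y^m_n\|$ is nonincreasing for each $m$. This gives the reverse inequality, a contradiction.

Therefore $0$ is a norm cluster point of $(x_t)$, and $T0=0$. By (19), $\|x_t\|$ is nonincreasing, so $x_t\to0$. ■

**Corollary 6.2** *Suppose (1) holds in $(X,\|\cdot\|)$, $C$ is closed, and $T$ has a fixed point. Then (2) converges in norm to a fixed point. If $T$ is firmly or strongly nonexpansive, so does $(T^tx_0)_{t\ge0}$.*

*Proof.* All these sequences are bounded. By Theorem 6.1, it suffices to know that $x_t-Tx_t\to0$. For bounded sequences of the form (2), this holds in every Banach space [14]. For bounded orbits of firmly nonexpansive maps, it also holds in every Banach space [23]. For strongly nonexpansive maps it follows from the definition, because the distance to a fixed point converges. ■

**Remark 6.3 (string averaging)** Call a map *averaged* if it has the form $(1-\alpha)I+\alpha R$, where $0<\alpha<1$ and $R\colon C\to C$ is nonexpansive. Compositions and convex combinations of averaged maps are averaged. So Corollary 6.2 covers the iterates of every string-averaging operator that is built from such maps and has a fixed point.

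**Corollary 6.4 (proximal point algorithm)** *Let $A$ be an accretive operator in $(X,\|\cdot\|)$ that has a zero. Suppose $C$ is closed and convex, and $\operatorname{dom}A\subset C\subset\operatorname{ran}(I+\gamma A)$ for all $\gamma>0$. Let $x_0\in C$ and $x_{t+1}=(I+\gamma_tA)^{-1}x_t$, where $\gamma_t>0$. If*

$$\liminf_t\|x_t-x_{t+1}\|/\gamma_t=0,$$

*then $(x_t)$ converges in norm to a zero of $A$. This condition holds when $(\gamma_t)$ is constant or unbounded.*

*Proof.* The resolvents $J_\gamma=(I+\gamma A)^{-1}$ are firmly nonexpansive self-maps of $C$ whose fixed points are the zeros of $A$. They satisfy $\|y-J_\gamma y\|\le\gamma\|a\|$ for $a\in Ay$. Consequently,

$$\|y-J_\gamma y\|\le(2+\gamma)\|y-J_1y\|\quad\text{and}\quad\|x_{t+1}-J_1x_{t+1}\|\le\|x_t-x_{t+1}\|/\gamma_t .$$

Apply Theorem 6.1 with $T=J_1$. The last assertion follows from [23] for constant steps, and from the boundedness of $(x_t)$ for unbounded steps. ■

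## 7 Compactness of orbits and Cesàro means

A general orbit need not consist of approximate fixed points, and we use recurrence instead. Addition of ultrafilters on $\mathbb N$ is defined by

$$\lim_{s\to\mathcal U+\mathcal V}h(s)=\lim_{j\to\mathcal U}\lim_{t\to\mathcal V}h(j+t).$$

It is associative, and $\mathcal U\mapsto\mathcal U+\mathcal V$ is continuous on $\beta\mathbb N$.

**Fact 7.1 (minimal left ideals)** *There is a nonempty compact set $L\subset\beta\mathbb N\setminus\mathbb N$ with $\beta\mathbb N+L\subset L$ such that, for every $\mathcal V\in L$:*

(i) *Some $\mathcal U\in L$ satisfies $\mathcal U+\mathcal U=\mathcal U$ and $\mathcal U+\mathcal V=\mathcal V+\mathcal U=\mathcal V$.*

(ii) *For every $A\in\mathcal V$, the set $\{j : A\in j+\mathcal V\}$ is infinite with bounded gaps.*

*Proof.* Any minimal left ideal will do; see [12, Chapters 1, 2, and 4]. ■

**Theorem 7.2** *If (1) holds in $(X,\|\cdot\|)$, then every bounded orbit $x_t=T^tx_0$ is relatively compact.*

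*Proof.* *Step 1: choice of ultrafilters.* For $\mathcal W\in L$, let $p(\mathcal W)$ be the weak limit of $(x_t)$ along $\mathcal W$. The map $p$ is weakly continuous, so preimages of closed balls are closed. As $X$ is separable, Baire's theorem provides $\mathcal V\in L$ at which $p$ is norm continuous.

Translate so that $p(\mathcal V)=0$, and take $\mathcal U$ from Fact 7.1(i). From now on, $t$ runs along $\mathcal V$ and $j$ along $\mathcal U$. Put $p_0=0$, $p_j=p(j+\mathcal V)$, and $q_t=p(t+\mathcal U)$. Since $j+\mathcal V\to\mathcal V$ and $t+\mathcal U\to\mathcal V$ in $L$,

$$\lim_j\|p_j\|=0\quad\text{and}\quad\lim_t\|q_t\|=0. \tag{20}$$

Let $\mathcal Y$ be the class of families $y$ in $C$ such that

(a) $T^ry-p_r$ is null for every integer $r\ge0$;

(b) $\lim_jf(T^jy)=f(y)$ for every Lipschitz function $f$.

These families are null, and $x=(x_t)\in\mathcal Y$. All families below are bounded, because $T$ is nonexpansive and has a bounded orbit.

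*Step 2: $\mathcal Y$ contains $\lambda$-means of its members.* Let $y\in\mathcal Y$. The numbers

$$D_r=\lim_n\lim_{n'}\|T^ry_{n'}-T^ry_n\|$$

are nonincreasing in $r$. Over $\lim_j\lim_n\lim_{n'}$, define

$$w=(T^jy_n-p_j),\qquad w'=(T^jy_{n'}-p_j),\qquad z=\big(T^j((1-\lambda)y_n+\lambda y_{n'})\big).$$

By (b) and (20), $w\equiv w'\equiv y$. Applying Lemma 3.4(iv) for each fixed $j$, we see that $(w,w')$ is successive at a cut $c$ with

$$M_c(w')=\lim_jM(T^jy-p_j).$$

Now compare the independent pair $(-y_n,y_{n'})$ with $(-w,w')$, using Proposition 4.4. Since $\|w'-w\|=\lim_jD_j\le D_0$, equality holds for every component, and $D_r=D_0$ for all $r$.

Apply the lower bound in (8) for each fixed $j$, and the upper bound to $(-y_n,y_{n'})$. This gives

$$\Gamma(y)+M_c(w')\le\Gamma(w'-w)=\lim_n\lim_{n'}\Gamma(y_{n'}-y_n)\le\Gamma(y)+M(y).$$

As $M(y)=M(w')$, the pair $(w,w')$ is independent. Nonexpansiveness, (20), and $\|w'-w\|=D_0$ give (12). So $z$ is a $\lambda$-mean of $y$.

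It remains to check that $z\in\mathcal Y$. Property (b) follows from $\mathcal U+\mathcal U=\mathcal U$. For (a), fix $s$ and work over $\lim_n\lim_{n'}$. The family $T^sy_{n'}-T^sy_n$ is null and has norm $D_0$. Lemma 3.1, applied to $N_0$, shows that

$$T^s((1-\lambda)y_n+\lambda y_{n'})-T^sy_n$$

is null as well. Hence $T^s((1-\lambda)y_n+\lambda y_{n'})$ has weak limit $p_s$. The weak limit of $T^rz$ is therefore that of $(p_{r+j})_j$, namely $p(r+\mathcal U+\mathcal V)=p_r$.

*Step 3: $x=0$.* Suppose not, and take $y^m$ and $y$ from Corollary 5.3. Over $\lim_t\lim_m\lim_j\lim_n$, put

$$x'=(x_{t+j}-q_t),\qquad y'=(T^jy^m_n-p_j).$$

By (20), $\mathcal V+\mathcal U=\mathcal V$, and (b), we have $x'\equiv x$ and $y'\equiv y$.

Choose $c_{t,j}\ge j$ with $|Q_{c_{t,j}}(x_{t+j}-q_t)|\le1/j$. By (a) and the definition of $q_t$, the pair $(x',y')$ is successive at $c$. The same is true over $\lim_j\lim_n$ when $t$ and $m$ are fixed. In that case the second family has mass $M(y^m)=M(x)$, by (b) and (20). So (8) gives

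$$\lim_j\lim_n\Gamma\big((x_{t+j}-q_t)-(T^jy^m_n-p_j)\big)\ge\lim_j\Gamma(x_{t+j}-q_t)+M(x).$$

Taking the two outer limits yields (17), and hence (18). But (20) and nonexpansiveness give

$$\|x'-y'\|=\lim_t\lim_m\lim_j\lim_n\|T^jx_t-T^jy^m_n\|\le\lim_t\lim_m\lim_n\|x_t-y_n^m\|,$$

contradicting (18).

*Step 4: total boundedness.* Let $\delta>0$. By Step 3, $A=\{t:\|x_t\|\le\delta\}$ belongs to $\mathcal V$. Fix $s\in A$. Whenever $A\in j+\mathcal V$, there is $t\in A$ with $t+j\in A$, and then

$$\|x_{s+j}-x_s\|\le\|x_s-x_t\|+\|x_{t+j}-x_s\|\le4\delta.$$

Consequently $\|x_{s+j+r}-x_{s+r}\|\le4\delta$ for all $r\ge0$. These $j$ have bounded gaps, so the orbit has a finite $4\delta$-net. ■

The passage from compact orbits to an affine isometry in the next proof goes back to Edelstein [6].

**Corollary 7.3 (mean ergodic theorem)** *Suppose (1) holds in $(X,\|\cdot\|)$, $C$ is closed, and $T$ has a bounded orbit. Then, for every $x\in C$, the means $A_nx=\frac1n\sum_{t<n}T^tx$ converge in norm to a fixed point of $T$.*

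*Proof.* All orbits are bounded, and hence relatively compact. Choose $s_k$ with $T^{s_k}x\to y$ and $t_k=s_{k+1}-s_k\to\infty$. Then $y$ belongs to the closed $T$-invariant set

$$R=\{u\in C : T^{t_k}u\to u\},$$

on which $T$ is an isometry.

Let $u,u'\in R$ and $h\in[u,u']$. Every cluster point $h'$ of $(T^{t_k}h)$ satisfies $\|h'-u\|\le\|h-u\|$ and $\|h'-u'\|\le\|h-u'\|$. Strict convexity gives $h'=h$, so $R$ is convex. By strict convexity again, $T$ is affine on $R$.

The means $A_ny$ lie in a compact subset of $R$, and $TA_ny-A_ny\to0$. Hence they have a cluster point $q$, and $Tq=q$. For fixed $k$,

$$\|A_nA_ky-q\|\le\|A_ky-q\|\quad\text{and}\quad A_nA_ky-A_ny\to0\ \ (n\to\infty).$$

Thus $A_ny\to q$. Finally, $\limsup_n\|A_nx-q\|\le\|T^{s_k}x-y\|$ for every $k$. ■

*Proof of Theorem 1.1.* Take $\varepsilon$ small in (5). Strict convexity is part of Lemma 3.1. Items (i) and (ii) are Theorem 7.2 and Corollary 7.3. In particular, $T$ has a fixed point, so Corollary 6.2 gives (iii) and (iv). ■

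**Remark 7.4** We comment on the scope of the result.

(i) The unit vectors $e_n$ remain $1$-unconditional for $\|\cdot\|$. Hence every map $v\mapsto(\varphi_n(v(n)))_n$, with each $\varphi_n$ being $1$-Lipschitz and vanishing at $0$, is nonexpansive. For $\varphi_n(s)=(1-1/n)s$, the sequence $(e_n)$ consists of approximate fixed points and has no convergent subsequence. So Theorem 1.1 is not explained by compactness of approximate fixed point sequences.

(ii) The estimate $|Q_kv|_k\le2|v|$ is essential to our argument, and it prevents $X$ from being superreflexive. We do not know whether an infinite-dimensional uniformly convex space can satisfy Theorem 1.1(iii) for *all* closed convex domains. We also do not know whether the original norm $|\cdot|$ does.

## 8 The Hilbert ball

In contrast, the hyperbolic geometry of the Hilbert ball does not remove the counterexamples. Let $B$ be the open unit ball of complex $\ell_2$, with the metric

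$$\rho=\operatorname{arctanh}\sqrt{1-\theta},\qquad\theta(x,y)=\frac{(1-\|x\|_2^2)(1-\|y\|_2^2)}{|1-\langle x,y\rangle|^2}.$$

Reich [22] asked whether alternating $\rho$-projections onto two intersecting $\rho$-closed $\rho$-convex sets converge strongly. The same question for their geodesic and linear midpoint averages is posed in [2, Remark 9.7].

**Proposition 8.1** *Each of these three iterations can fail to converge in norm.*

*Proof.* The real points of $B$ form the Klein model, in which straight segments are geodesics. Since geodesics in $B$ are unique [10], the set $D\cap B$ is $\rho$-closed and $\rho$-convex for every closed convex cone $D$ in real $\ell_2$.

Let $x\in B$ be real, and let $q$ be its Hilbert space projection onto $D$. For $y\in D\cap B$ we have $\langle x,y\rangle\le\langle q,y\rangle<1$, with equality on the left when $y=q$. Therefore

$$\theta(x,y)\le\frac{1-\|x\|_2^2}{1-\|q\|_2^2}\,\theta(q,y)\le\frac{1-\|x\|_2^2}{1-\|q\|_2^2}=\theta(x,q).$$

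So $q$ is also the $\rho$-projection of $x$. Hundal's sequence for a hyperplane $H$ and a cone $K$ [2, Fact 4.1], scaled into $B$, is thus a sequence of alternating $\rho$-projections.

The averaged example [2, Theorem 5.1] uses $K$ and its reflection in $H$, and its iterates lie in $H$. The reflection is a $\rho$-isometry that interchanges the two projections of each iterate. Their geodesic midpoint is therefore their linear midpoint. Both averaged iterations coincide with the scaled Hilbert space iteration, which does not converge in norm. ■
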